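# Conditional compatibility, desirability, and an exact running intersection property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda and Zaffalon proved that pairwise compatible marginal sets of desirable gambles have a joint model under the *running intersection property* (RIP). For conditional assessments they resorted to propagation over a junction tree. We determine exactly when local checks suffice in the conditional case. We work in their setting: separately coherent conditional sets of desirable gambles on finitely many logically independent variables, with no conglomerability requirement. For every $k$, we give a condition on the templates that is necessary and sufficient for $k$-wise compatibility to imply compatibility on all possibility spaces. For $k=2$ and unconditional templates it is RIP. The least admissible $k$, denoted by $w$, can be computed in polynomial time. On any finite spaces with at least $2^w$ values per variable, no smaller $k$ even excludes a sure loss. We also find the finest partition of the templates on whose members compatibility can always be checked separately. It refines the one given by coherence graphs. This last result holds for Williams-coherent conditional lower previsions too, whereas the $k$-wise one does not.

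*Keywords:* Compatibility; running intersection property; conditional models; coherent sets of desirable gambles; coherence graphs; local consistency.

---

## 1. Introduction

### How local is compatibility?

#### The unconditional problem

If several marginal models come from one joint model, then any two of them agree on their common variables. The converse depends on how their domains overlap. Vorob'ev [14], for probabilities, and Beeri et al. [4], for database relations, characterised the patterns for which it always holds: those that can be ordered so as to satisfy the *running intersection property* (RIP). Atserias and Kolaitis [3] obtained the same characterisation for multisets.

When RIP fails, one may examine $k$ marginals at a time. For relations, Gyssens [8] showed that the least sufficient $k$ is the *degree of cyclicity*, which is read off a decomposition of the domains into so-called hinges (see also [9, 11]).

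Miranda and Zaffalon [13, Theorem 2] proved the sufficiency of RIP for coherent sets of desirable gambles on arbitrary spaces. Casanova et al. [5] later derived that theorem within information algebras, and Dąbrowska et al. [6] proved a version for sets of desirable gamble sets with a finite representation. All these local-to-global theorems concern unconditional models.

#### The conditional problem

Let $X_1$ take the values $1,2,3$, and let three experts describe it conditionally on binary covariates $X_2$, $X_3$ and $X_4$, respectively. For the $j$-th expert, the two values of the covariate announce with certainty the two values of $X_1$ other than $j$. Any two experts can be reconciled, by giving probability one to the value that neither excludes. All three cannot, although the domains $\{1,2\},\{1,3\},\{1,4\}$ satisfy RIP. The position of the conditioning bar must therefore enter the criterion.

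The compatibility of conditional models has a large literature; see [2] for a classical treatment and [7] for recent complexity results. The work closest to ours is again [13]. Its Theorems 9 and 10 decide compatibility by two passes of propagation over a junction tree. Its Theorem 12 confines that computation to the superblocks of a *coherence graph*. These graphs come from [12], where the resulting partition was shown to be optimal for Walley's *weak* coherence. Splittings of conditional belief bases are also studied in nonmonotonic reasoning [10], there with the aim of localising inference.

To our knowledge, no earlier result identifies the conditional patterns for which pairwise, or $k$-wise, compatibility implies compatibility.

### Main results and plan

After recalling the framework in Section 2, we introduce in Section 3 two ways of splitting a collection of templates. Applying them for as long as possible takes polynomial time and produces subcollections that we call *cells*.

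Section 4 contains the main results, for conditional sets of desirable gambles:

- On arbitrary spaces, assessments are compatible if and only if they are compatible on each cell. On large enough finite spaces, no cell with two or more templates can be left unchecked (Theorem 4).
- The implication from $k$-wise compatibility to compatibility holds on all spaces if and only if no cell has more than $k$ templates. This is equivalent to an ordering condition $\mathrm{RIP}_k$ (Theorem 5).

Theorem 2 of [13] is one implication of the unconditional case $k=2$. Theorem 4 also shows that the propagation of [13, Theorems 9 and 10] need only be run inside each cell, with no messages between cells.

In Section 5 we replace superblocks by the finest partition that is valid for all assessments (Theorem 7), and extend that result to conditional lower previsions. Section 6 concludes. Appendix A discusses the scope of the main theorem, and the proofs are in Appendix B.

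## 2. Conditional sets of desirable gambles

We follow [13]; see [15, 16] for background. Let $N:=\{1,\dots,n\}$, and let the variable $X_v$ take values in a non-empty set $\mathcal X_v$. For $S\subseteq N$, put $\mathcal X_S:=\prod_{v\in S}\mathcal X_v$, so that $\mathcal X_\emptyset$ has one element. The variables are logically independent: the possibility space is $\mathcal X:=\mathcal X_N$.

A *gamble* is a bounded real function. We write $\mathcal L^+$ for the non-negative non-zero gambles, and $\mathcal L_S$ for the gambles on $\mathcal X$ that depend only on $x_S$, which we identify with gambles on $\mathcal X_S$.

**Definition 1 (Coherence).** A set of gambles $\mathcal D$ is *coherent* if it includes $\mathcal L^+$, excludes $0$, and is closed under addition and under multiplication by positive numbers.

A gamble that dominates a member of a coherent set belongs to that set. The intersection of a non-empty family of coherent sets is coherent.

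**Example 1.** Let $\prec$ be a total order on a finite space. The non-zero gambles whose first non-zero value is positive form a coherent set, denoted by $\mathcal D_\prec$. ◊

For $a\in\mathcal X_I$, we call $\{x:x_I=a\}$ an *$I$-fibre* and denote its indicator by $\mathbb I_a$.

**Definition 2 (Templates and assessments).** A *template* is an expression $X_{O_j}|X_{I_j}$, where $O_j,I_j\subseteq N$ are disjoint and $O_j\ne\emptyset$. An *assessment* on it consists of a coherent set $\mathcal D_j^a$ of gambles on $\mathcal X_{O_j}$ for each $a\in\mathcal X_{I_j}$. A coherent set $\mathcal D$ on $\mathcal X$ *induces* the assessment if
$$\mathcal D_j^a=\{f\in\mathcal L_{O_j}:\mathbb I_af\in\mathcal D\}\quad\text{for all }a\in\mathcal X_{I_j}.$$
It *includes* the assessment if this holds with $\subseteq$ in place of equality.

Assessments are the separately coherent conditional sets of [13, Definition 16]. We fix templates indexed by $R:=\{1,\dots,r\}$, with repetitions allowed. For non-empty $J\subseteq R$ we write
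$$S_j:=O_j\cup I_j,\qquad S_J:=\bigcup_{j\in J}S_j,\qquad I_J:=\bigcap_{j\in J}I_j.$$
Note that $I_J$ is an intersection: it consists of the variables on which all of $J$ is conditioned. A *family* consists of one assessment for each template.

**Definition 3 (Compatibility and losses).** Given a family, a set $K\subseteq R$

- is *compatible* if some coherent set, called a *witness*, induces all its assessments;
- *avoids partial loss* if some coherent set includes all its assessments, in which case the smallest such set is its *natural extension* $\mathcal E_K$;
- *incurs sure loss* if some finite sum of gambles $\mathbb I_af$, with $j\in K$ and $f\in\mathcal D_j^a$, has negative supremum.

The family has one of these properties when $R$ has it. It is *$k$-wise compatible* if every $K$ with $|K|\le k$ is compatible.

Compatibility is the notion in [13, Definition 18]. It implies avoiding partial loss, which in turn excludes sure loss. A single assessment is always compatible: the non-zero gambles that dominate a finite, possibly empty, sum of its gambles $\mathbb I_af$ form a witness.

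**Remark 1.** *Pairwise* compatibility means $2$-wise compatibility here. For unconditional assessments this amounts to agreement on common variables (by Lemma 1 below), as in [13, Definition 9]. For conditional assessments it should not be confused with agreement of their separate natural extensions, which is not even necessary for compatibility [13, Appendix A.1]. ◊

## 3. Splitting a collection of templates

### 3.1. Two kinds of splits

For $I\subseteq S$, let $\mathcal L_{S|I}$ be the set of gambles in $\mathcal L_S$ that vanish outside a single $I$-fibre. Two coherent sets induce the same assessment on template $j$ exactly when they have the same intersection with $\mathcal L_{S_j|I_j}$.

The next lemma joins two models, keeping a whole marginal of the first and a conditional part of the second.

**Lemma 1.** *Let $U,V\subseteq N$ and $I\subseteq T:=U\cap V$. If coherent sets $\mathcal D,\mathcal D'$ satisfy $\mathcal D\cap\mathcal L_{T|I}=\mathcal D'\cap\mathcal L_{T|I}$, then there is a coherent set $\mathcal F$ with*
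$$\mathcal F\cap\mathcal L_U=\mathcal D\cap\mathcal L_U\quad\text{and}\quad\mathcal F\cap\mathcal L_{V|I}=\mathcal D'\cap\mathcal L_{V|I}.$$

The hypothesis is automatic when $T=I$, and also when both models induce a given assessment on $X_{T\setminus I}|X_I$. These two situations give the two kinds of splits.

**Definition 4 (Splits).** Let $J,L$ be non-empty proper subsets of $K\subseteq R$ with $J\cup L=K$. The ordered pair $(J,L)$ is

- a *free split* of $K$ if $J\cap L=\emptyset$ and $S_J\cap S_L\subseteq I_J$;
- a *split of $K$ with pivot $p$* if $J\cap L=\{p\}$, $S_J\cap S_L=S_p$ and $I_J=I_p$.

We call $J$ and $L$ the *parts* of the split.

**Proposition 2.** *If $(J,L)$ is a split of $K$ of either kind, then $K$ is compatible if and only if both $J$ and $L$ are.*

### 3.2. Cells and components

**Definition 5 (Decomposition).** A non-empty set $K\subseteq R$ is *linked* if it has no free split, and *prime* if it has no split of either kind. The maximal linked sets are the *components*. A *decomposition* starts from $R$ and repeatedly replaces a set by the parts of one of its splits, until all sets are prime. The final sets are its *cells*.

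These notions depend only on the templates, and they can be computed by graph searches. Given $K\subseteq R$ and $T\subseteq N$, join two members of $K$ when their templates share a variable outside $T$. Write $i\sim_Ti'$ if $i$ and $i'$ are connected in this graph. Let $\Gamma_K$ be the directed graph on $K$ with an arc $i\to i'$ whenever $i\sim_{I_i}i'$.

**Proposition 3.**

(a) *$K$ is linked if and only if $\Gamma_K$ is strongly connected. If it is not, each strongly connected class $J$ with no arc leaving it gives a free split $(J,K\setminus J)$.*

(b) *$K$ has a split with pivot $p$ if and only if some class $C$ of $\sim_{S_p}$ satisfies $C\subsetneq K\setminus\{p\}$ and $I_p\subseteq I_C$. In that case $(C\cup\{p\},K\setminus C)$ is such a split.*

(c) *The components partition $R$, and are obtained by performing free splits for as long as possible.*

(d) *A decomposition uses fewer than $2r$ splits, and its cells $B$ satisfy $\sum_B(|B|-1)\le r-1$.*

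*Hence the components and a decomposition can be found in time polynomial in $n$ and $r$.*

## 4. An exact running intersection property

### 4.1. The main theorems

Cells provide a complete list of tests, none of which is redundant apart from the singletons.

**Theorem 4.** *Fix a decomposition of the templates.*

(a) *On any possibility spaces, a family is compatible if and only if every cell is compatible.*

(b) *Let $B$ be a cell with $|B|\ge2$, and let every $\mathcal X_v$ be finite with at least $2^{|B|}$ elements. Then there is a family for which $B$ incurs sure loss, while every other cell, and every set of fewer than $|B|$ templates, is compatible.*

Part (b) is the harder half. It shows that two kinds of splits are enough: the compatibility of a prime set of two or more templates does not follow, in general, from that of all its proper subsets.

We now express a bound on the size of the cells as an ordering condition.

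**Definition 6 (Conditional running intersection property).** Let $k\ge1$. The templates satisfy $\mathrm{RIP}_k$ if $R$ can be partitioned into groups $G_1,\dots,G_\ell$ such that, with $U_t:=\bigcup_{s<t}S_{G_s}$, each group satisfies one of the following:

- **R1.** $|G_t|\le k$ and $S_{G_t}\cap U_t\subseteq I_{G_t}$.
- **R2.** $|G_t|\le k-1$, and some $p$ in an earlier group satisfies $S_{G_t}\cap U_t\subseteq S_p$ and $I_p\subseteq I_{G_t}$.

**Theorem 5.** *For any templates $X_{O_1}|X_{I_1},\dots,X_{O_r}|X_{I_r}$ and any $k\ge1$, the following are equivalent:*

(a) *On all possibility spaces, every $k$-wise compatible family of separately coherent conditional sets of desirable gambles is compatible.*

(b) *The templates satisfy $\mathrm{RIP}_k$.*

(c) *In some decomposition, all cells have at most $k$ elements.*

(d) *In every decomposition, all cells have at most $k$ elements.*

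*Consequently, the size $w$ of a largest cell does not depend on the decomposition, can be computed in polynomial time, and is the least $k$ for which (a) holds. If $k<w$, then on any finite spaces with at least $2^w$ elements each there is a $k$-wise compatible family that incurs sure loss.*

We call $w$ the *order* of the templates. Reading Definition 6 backwards, the case $k=2$ becomes an elimination rule.

**Corollary 6.** *Pairwise compatibility implies compatibility, for all spaces and all families, if and only if all templates can be deleted by a sequence of the following steps:*

1. *Delete one template, or two together, if every variable they share with the remaining templates is a conditioning variable of each deleted template.*
2. *Delete a template $i$ if another remaining template $p$ has $I_p\subseteq I_i$ and contains every variable that $i$ shares with the remaining templates.*

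### 4.2. Discussion

Suppose that all $I_j$ are empty. For $k=2$, condition R2 is then the usual RIP requirement. A group satisfying R1 shares no variable with its predecessors, so its members can be listed one at a time. Thus $\mathrm{RIP}_2$ is RIP up to reordering, and we recover [13, Theorem 2]. For larger $k$, splits with a pivot correspond to those used in hinge decompositions [8, 11]. With conditioning, splits acquire a direction, and the order is no longer determined by the sets $S_j$.

**Example 2.** Consider $X_1|X_2,\dots,X_1|X_n$, with $n\ge3$. There is no free split, because $X_1$ occurs in every template and is never a conditioning variable. There is no split with a pivot, because $I_J=\emptyset$ whenever $|J|\ge2$. So the order is $n-1$, although the sets $S_j$ satisfy RIP.

Now add the unconditional template $X_1$. List it first, and use it in R2 for each of the others. The order drops to $2$. ◊

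In general, Theorem 4 leaves at most $r-1$ tests, each on at most $w$ templates. Each can be carried out by the algorithms of [13, Section 4]. The domain graph of a cell, which joins the variables that occur in a common template, is a subgraph of the overall domain graph. Its optimal junction tree therefore never needs larger cliques, and the saving can be arbitrarily large.

**Example 3.** Place variables on an $m\times m$ grid, with $m\ge2$. Take the templates $X_v|X_{\mathrm{pa}(v)}$, where $\mathrm{pa}(v)$ consists of the upper and left neighbours of $v$. For the bottom right corner $z$ and two new variables $X_u,X_{u'}$, add
$$X_z|X_{\mathrm{pa}(z)\cup\{u\}}\quad\text{and}\quad X_z|X_{\mathrm{pa}(z)\cup\{u'\}}.$$
In the coherence graph, $X_z$ has several parents and every template precedes it, so there is a single superblock. The grid has treewidth $m$, so every junction tree has a clique with at least $m+1$ variables.

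On the other hand, the grid templates satisfy R1 when listed row by row, and the two added templates satisfy R2 with $X_z|X_{\mathrm{pa}(z)}$ as $p$. For every $m$, compatibility reduces to two tests, each on two templates and four variables. ◊

## 5. Refining coherence graphs

Cells may overlap in their pivots. If the tests must involve disjoint sets of templates, as they do with coherence graphs, there is a unique best choice. The same choice is best for avoiding partial loss.

**Theorem 7.** *For a partition $\mathcal P$ of $R$, the following are equivalent:*

(a) *Every component lies within a member of $\mathcal P$.*

(b) *For all spaces and families, if every member of $\mathcal P$ is compatible, then so is $R$.*

(c) *For all spaces and families, if every member of $\mathcal P$ avoids partial loss, then so does $R$.*

*Moreover:*

(i) *The size of a largest component is the least $k\ge1$ such that, for all spaces and families, $R$ avoids partial loss whenever all its subsets of size at most $k$ do.*

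(ii) *If $R$ avoids partial loss and $K$ is a component, then $\mathcal E_R$ and $\mathcal E_K$ induce the same assessment on every template of $K$.*

To compare this with [13, Proposition 11 and Theorem 12], let $K$ be a component with $|K|\ge2$. Every $j\in K$ has a variable in $O_j$ that occurs in another template of $K$, since otherwise $(\{j\},K\setminus\{j\})$ would be a free split. Following such variables in the coherence graph leads to a variable with two parents or to a cycle, so $j$ belongs to a block. As $K$ is connected through shared variables, it lies in one superblock.

Components therefore refine the superblock partition, and Theorem 7 implies the two reductions of [13]. In Example 3, the superblock has $m^2+2$ templates and the largest component has three.

A coherent set $\mathcal D$ also induces conditional lower previsions, by
$$\underline P_j(f|a):=\sup\{\mu\in\mathbb R:\mathbb I_a(f-\mu)\in\mathcal D\},\qquad f\in\mathcal L_{S_j},\ a\in\mathcal X_{I_j}.\tag{1}$$
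A collection of conditional lower previsions is *Williams-coherent* if it arises in this way from a single $\mathcal D$ [13, Definition 21]. For $\mathcal D=\mathcal D_\prec$, Eq. (1) gives the value of $f$ at the first point of the fibre, so the induced previsions are linear.

**Corollary 8.** *Williams coherence on each member of $\mathcal P$ implies Williams coherence of the whole collection, for all spaces and all conditional lower previsions, if and only if every component lies within a member of $\mathcal P$. The same holds if only linear conditional previsions are considered.*

## 6. Conclusions

For conditional sets of desirable gambles, the templates determine how many assessments must be examined together to guarantee compatibility on all spaces. That number is the size of a largest cell. For avoiding partial loss it is the size of a largest component. Both can be computed in polynomial time. Our optimality statements concern tests on subcollections chosen from the templates alone, and particular numerical assessments may allow further savings.

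We leave three questions open:

- The counterexamples use finite spaces with up to $2^w$ values per variable. What is the least sufficient $k$ when the spaces are prescribed, for instance binary?
- What is the least sufficient $k$ for conditional lower previsions? By Appendix A.1, it can exceed $w$.
- Which splits remain valid when the joint model is required to be conglomerable?

## Appendix A. Additional remarks

### A.1. Theorem 5 does not transfer to lower previsions

A set of desirable gambles determines its conditionals even on events of probability zero, and splits with a pivot rely on this. A lower prevision does not.

**Example 4.** Take three binary variables and the templates
$$X_{\{1,2,3\}},\qquad X_1|X_{\{2,3\}},\qquad X_2|X_{\{1,3\}},\qquad X_3|X_{\{1,2\}}.$$
They satisfy $\mathrm{RIP}_2$, with the first template as $p$. The fibres of the last three are the edges of the cube $\{0,1\}^3$. Direct the edges at $000$ and at $111$ towards those vertices, and direct the other six along the cycle
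$$100\to110\to010\to011\to001\to101\to100.$$
Give probability one to $000$ unconditionally, and to the head of each edge conditionally on that edge.

The cycle uses all three directions, so dropping one conditional template leaves an acyclic orientation. Choose an order $\prec$ that starts at $000$ and puts the head of each remaining edge before its tail. Then $\mathcal D_\prec$ induces the remaining previsions. In particular, every pair is Williams-coherent.

A coherent set inducing all four would contain $\mathbb I_y-2\mathbb I_x$ for each arc $x\to y$ of the cycle, since this gamble has prevision $1$ given the edge. The sum of these six gambles is non-positive, which contradicts coherence. ◊

### A.2. Strictly positive mass functions

On finite spaces, one may call conditional probability tables compatible when a strictly positive joint mass function induces them. Lemma 1 has an elementary analogue in that setting. If positive $P,P'$ satisfy $P(x_T|x_I)=P'(x_T|x_I)$, then $P(x_U)P'(x_{V\setminus T}|x_T)$ has $U$-marginal $P(x_U)$ and conditional $P'(x_V|x_I)$. Any other variables can be added as independent and uniform.

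Hence Proposition 2, Theorem 4(a) and the sufficiency of $\mathrm{RIP}_k$ hold in that setting, with the same proofs. We do not claim necessity there.

## Appendix B. Proofs

**Proof of Lemma 1.** We eliminate variables by taking suprema, as in the proofs of [13, Theorem 2 and Lemma 17]. Let
$$\sigma f(x):=\sup\{f(y):y_T=x_T\}.$$
If one of $f,g$ is in $\mathcal L_U$ and the other is in $\mathcal L_V$, then
$$f\ge g\ \Rightarrow\ f\ge\sigma g.\tag{B.1}$$
Indeed, say $f\in\mathcal L_U$. When $x_T=y_T$, there is a $z$ with $z_U=x_U$ and $z_V=y_V$, and then $f(x)=f(z)\ge g(z)=g(y)$.

Put $\mathcal D_0:=\mathcal D\cup\{0\}$ and $\mathcal D_0':=\mathcal D'\cup\{0\}$. Each of these sets is closed under addition and under passing to a larger gamble. In each, a sum vanishes only if all its terms do.

Let $\mathcal C\subseteq\mathcal D_0'\cap\mathcal L_V$ consist of the finite, possibly empty, sums of elements of $\mathcal D'\cap\mathcal L_{V|I}$. If $h\in\mathcal C$ and $a\in\mathcal X_I$, both $\mathbb I_ah$ and $h-\mathbb I_ah$ belong to $\mathcal C$. Since $I\subseteq T$, we have $\sigma h=\sum_a\sigma(\mathbb I_ah)$, where the sum is over the finitely many $a$ with $\mathbb I_ah\ne0$. Each term dominates $\mathbb I_ah\in\mathcal D'$, so it lies in $\mathcal D'\cap\mathcal L_{T|I}\subseteq\mathcal D$. Thus
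$$h\in\mathcal C\setminus\{0\}\ \Rightarrow\ \sigma h\in\mathcal D.\tag{B.2}$$
Define
$$\mathcal F:=\{f\ne0:\ f\ge g+h\text{ for some }g\in\mathcal D_0\cap\mathcal L_U,\ h\in\mathcal C\}.$$
It includes $\mathcal L^+$, $\mathcal D\cap\mathcal L_U$ and $\mathcal D'\cap\mathcal L_{V|I}$.

*The marginal on $U$.* Let $f\in\mathcal L_U$ and $f\ge g+h$, with $g,h$ as above. Applying (B.1) to $f-g\ge h$ gives $f\ge g+\sigma h$. By (B.2), $f\in\mathcal D_0$, and $f=0$ is possible only if $g=h=0$. In particular, $\mathcal F\cap\mathcal L_U=\mathcal D\cap\mathcal L_U$.

*Coherence.* It only remains to exclude $f_1+f_2=0$ for $f_1,f_2\in\mathcal F$. Write $f_t\ge g_t+h_t$. The previous paragraph would give $g_1+g_2=h_1+h_2=0$, so all four gambles would vanish. Then $f_1,f_2\in\mathcal L^+$, a contradiction.

*The conditional part on $V$.* Let $f\in\mathcal F\cap\mathcal L_V$ satisfy $f=\mathbb I_af$, with $a\in\mathcal X_I$, and write $f\ge g+h$. Applying (B.1) to $f-h\ge g$ gives $f\ge g'+h$, where $g':=\sigma g\in\mathcal D_0\cap\mathcal L_T$.

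Let $h':=h-\mathbb I_ah$. Outside the fibre of $a$ we have $g'+h'\le0$, and hence $g'+\sigma h'\le0$, because $I\subseteq T$. Inside the fibre, $\sigma h'=0$. Therefore
$$\mathbb I_ag'\ge g'+\sigma h'\in\mathcal D_0.$$
It follows that $\mathbb I_ag'\in\mathcal D_0\cap\mathcal L_{T|I}\subseteq\mathcal D_0'$. Finally, $f\ge\mathbb I_ag'+\mathbb I_ah\in\mathcal D'_0$ and $f\neq0$, so $f\in\mathcal D'$. □

**Proof of Proposition 2.** A witness for $K$ serves for both parts. Conversely, let $\mathcal D$ be a witness for $L$ and $\mathcal D'$ one for $J$. Take $I:=I_J$, $V:=S_J$ and $U:=S_L\cup I$.

For a free split, $T=I$. Every coherent set meets $\mathcal L_{I|I}$ in the positive multiples of the indicators $\mathbb I_a$, so the hypothesis of Lemma 1 holds. For a split with pivot $p$, we have $T=S_p$ and $I=I_p$. The hypothesis then holds because both witnesses induce assessment $p$.

Now $\mathcal L_{S_j|I_j}$ is contained in $\mathcal L_U$ for $j\in L$, and in $\mathcal L_{V|I}$ for $j\in J$. So the set $\mathcal F$ of Lemma 1 is a witness for $K$. □

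**Proof of Proposition 3.** (a) If $(J,L)$ is a free split, every variable shared by $J$ and $L$ lies in $I_i$ for all $i\in J$. Hence $\Gamma_K$ has no arc from $J$ to $L$.

Conversely, if $\Gamma_K$ is not strongly connected, it has a strongly connected class $J\ne K$ with no arc leaving it. Let $v\in S_J\cap S_l$, with $l\in K\setminus J$, and put $J':=\{i\in J:v\notin I_i\}$.

If $i\in J'$ and $i\to i'$, then $v\notin S_{i'}$. Otherwise $i\sim_{I_i}i'\sim_{I_i}l$, and the arc $i\to l$ would leave $J$. This has two consequences. First, no arc leaves $J'$, so $J'$ is either empty or equal to $J$. Second, taking $i'=i$, no template of $J'$ contains $v$, so $J'\ne J$. Thus $J'=\emptyset$, that is, $v\in I_J$.

(b) The index $p$ is alone in its class. A class $C$ as in the statement shares no variable outside $S_p$ with $K\setminus C$, so it gives the stated split. Conversely, if $(J,L)$ has pivot $p$, then $J\setminus\{p\}$ is a union of classes, and any of them qualifies.

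(c) Let $(J,L)$ be a free split of $K$. If $M\subseteq K$ meets both parts, then $(J\cap M,L\cap M)$ is a free split of $M$, because $I_J\subseteq I_{J\cap M}$. So free splits never divide a linked set. Performing them for as long as possible gives a partition into linked sets, and every linked set lies within one of its members.

(d) We show by induction that decomposing $K$ takes at most $2|K|-3$ splits if $|K|\ge2$; a singleton takes none. If the first split is free, the total is at most $1+(2|J|-2)+(2|L|-2)=2|K|-3$. If it has a pivot, both parts have at least two elements and $|J|+|L|=|K|+1$. The total is then at most $1+(2|J|-3)+(2|L|-3)=2|K|-3$.

The second bound holds because $(|J|-1)+(|L|-1)\le|K|-1$ for every split. □

The next lemma supplies the counterexamples. Its parity constraints are of the kind introduced by Tseitin [17] and used for unconditional consistency in [3]. Satisfying conditional constraints through an ordering of the possibilities is an idea from conditional logic [1]. The additional work is to find orderings that reproduce the assessments exactly, and this is where primality is used.

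**Lemma 9.** *Let $K$ be linked, with $|K|\ge2$, and let $A:=S_K\setminus I_K$. There are spaces with $|\mathcal X_v|\le2^{|K|}$ for $v\in A$ and $|\mathcal X_v|=1$ for $v\notin A$, and assessments on $K$, such that:*

(a) *There are gambles $g_j\in\mathcal L_{S_j}$ and a $\delta>0$ with $\sum_{j\in K}g_j\le-1/2$ and $g_j(a,\cdot)-\delta\in\mathcal D_j^a$ for all $j\in K$ and $a\in\mathcal X_{I_j}$. In particular, $K$ incurs sure loss.*

(b) *For each $m\in K$, some $\mathcal D_\prec$ includes all the assessments of $K\setminus\{m\}$.*

(c) *If $K$ is prime, then $K\setminus\{m\}$ is compatible for each $m\in K$.*

**Proof.** *Step 1: the spaces.* For $v\in A$, a value of $X_v$ consists of:

- one bit $y_{v,j}$ for each $j\in K$ with $v\in S_j$, subject to the sum of these bits being even;
- one further unconstrained bit, called the *tag* of $v$.

The other spaces are singletons. Fix bits $c_j$, $j\in K$, with odd sum, and define the set of indices *violated* at $x$ by
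$$\Lambda(x):=\Big\{j\in K:\ c_j+\sum_{v\in S_j\cap A}y_{v,j}\text{ is odd}\Big\}.$$
Whether $j\in\Lambda(x)$ depends only on $x_{S_j}$. Summing over $j$ shows that $|\Lambda(x)|$ is odd, so $\Lambda(x)$ is never empty.

Violations can be moved:

> **(M)** Let $T\supseteq I_K$, $i\ne i'$ and $i\sim_Ti'$. For every $x$ there is an $x'$ with the same tags such that $x'_T=x_T$ and $\Lambda(x')=\Lambda(x)\triangle\{i,i'\}$.

To see this, take a path from $i$ to $i'$. For each pair of consecutive members $l,l'$, choose a shared variable $v\notin T$, which belongs to $A$, and flip $y_{v,l}$ and $y_{v,l'}$. The parity of each interior member changes twice, and that of each endpoint once.

*Step 2: admissible orders.* Fix $m\in K$. By Proposition 3(a), the length $d(i)$ of a shortest directed path from $i$ to $m$ in $\Gamma_K$ is finite. Put
$$\kappa(x):=\sum_{i\in\Lambda(x)}d(i).$$
Each $i\ne m$ has an arc to some $i'$ with $d(i')=d(i)-1$. Applying (M) with $T=I_i$ gives:

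> **(D)** If $i\in\Lambda(x)\setminus\{m\}$, then some $x'$ in the $I_i$-fibre of $x$ has the same tags as $x$ and satisfies $\kappa(x')<\kappa(x)$.

Indeed, $\kappa(x')\le\kappa(x)-d(i)+d(i')$.

Call a total order on $\mathcal X$ *$m$-admissible* if, whenever $i\in\Lambda(x)\setminus\{m\}$, some point of the $I_i$-fibre of $x$ precedes $x$. By (D), any order along which $\kappa$ is non-decreasing is $m$-admissible.

*Step 3: the assessments.* For $j\in K$ and $a\in\mathcal X_{I_j}$, let $Z_j^a$ be the set of $b\in\mathcal X_{O_j}$ such that $j$ is not violated at $(a,b)$. It is non-empty: for $m\ne j$, the first point of the fibre of $a$ in an $m$-admissible order does not violate $j$. Hence
$$\mathcal D_j^a:=\mathcal L^+(\mathcal X_{O_j})\cup\{f:\ f>0\text{ on }Z_j^a\}$$
is coherent. These assessments do not depend on $m$.

For (a), put $\delta:=1/(4|K|)$. Let $g_j(x):=2\delta-1$ if $j\in\Lambda(x)$, and $g_j(x):=2\delta$ otherwise. Then $g_j(a,\cdot)-\delta$ is positive on $Z_j^a$, and
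$$\sum_{j\in K}g_j(x)=\tfrac12-|\Lambda(x)|\le-\tfrac12.$$
Since $g_j=\sum_a\mathbb I_ag_j(a,\cdot)$ is a finite sum, this is a sure loss.

For (b), let $\prec$ be any $m$-admissible order and let $j\ne m$. If $f>0$ on $Z_j^a$, then $\mathbb I_af$ is positive at the first point of the fibre of $a$ and zero before it. So $\mathcal D_\prec$ includes assessment $j$.

*Step 4: exactness.* Assume that $K$ is prime. We show that the intersection of the sets $\mathcal D_\prec$, over all $m$-admissible orders, is a witness for $K\setminus\{m\}$. It is coherent, and by Step 3 it includes the assessments. It remains to take $j\ne m$, $a\in\mathcal X_{I_j}$ and a non-zero $f\notin\mathcal D_j^a$, and to find an $m$-admissible order with $\mathbb I_af\notin\mathcal D_\prec$.

There are $b_1\in Z_j^a$ and $b_2\in\mathcal X_{O_j}$ with $f(b_1)\le0$ and $f(b_2)<0$. Let
$$H:=\{i\in K\setminus\{j,m\}:I_j\subseteq I_i\}.$$
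No class of $\sim_{S_j}$ is contained in $H$. Such a class would omit $j$ and $m$, and so give a split with pivot $j$ by Proposition 3(b). Thus every $i\in H$ satisfies $i\sim_{S_j}i'$ for some $i'\notin H$.

Using (M) with $T=S_j$, we can therefore remove the elements of $\Lambda(x)\cap H$ one by one without changing $x_{S_j}$. This yields points $x^1,x^2$ with
$$x^t_{S_j}=(a,b_t)\quad\text{and}\quad\Lambda(x^t)\cap H=\emptyset\qquad(t=1,2).$$
If $b_1=b_2$, we take $x^1=x^2$.

Let $W$ be the set of points whose tag at some $v\in I_j\cap A$ differs from the tag given by $a$. It is disjoint from the fibre of $a$. Order $\mathcal X$ in three segments:

1. the points of $W$, by non-decreasing $\kappa$;
2. the point $x^1$, followed by $x^2$ if it is different;
3. all other points, by non-decreasing $\kappa$.

To check that this order is $m$-admissible, let $i\in\Lambda(x)\setminus\{m\}$.

- Suppose $x\notin\{x^1,x^2\}$. The point $x'$ given by (D) has smaller $\kappa$, and it lies in $W$ if and only if $x$ does. So it precedes $x$.
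- Suppose $x\in\{x^1,x^2\}$ and $i=j$. Since $b_1\in Z_j^a$, we have $x=x^2\ne x^1$. Then $x^1$ is an earlier point of the same $I_j$-fibre.
- Suppose $x\in\{x^1,x^2\}$ and $i\ne j$. Then $i\notin H$, so there is a $v\in I_j\setminus I_i$, and $v\in A$. Flipping the tag of $v$ gives a point of $W$ in the $I_i$-fibre of $x$.

Finally, $\mathbb I_af$ vanishes on $W$, is non-positive at $x^1$ and is negative at $x^2$. Its first non-zero value is negative, so $\mathbb I_af\notin\mathcal D_\prec$. □

**Proof of Theorem 4.** Part (a) follows by applying Proposition 2 to each split.

For (b), start from the spaces and assessments given by Lemma 9 for the prime set $B$, with $A=S_B\setminus I_B$. We first extend the assessments to $R$, in the spirit of [3, Lemma 4], and then enlarge the spaces.

*Extension to $R$.* The decomposition gives a chain of sets from $B$ up to $R$, each of which is a part of the split of the next. Suppose that assessments have been defined on a set $M$ of this chain. Suppose also that all subsets of $M$ with fewer than $|B|$ elements are compatible, as are all cells obtained from $M$ other than $B$. This holds for $M=B$ by Lemma 9(c).

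Let $K$ be the next set, with split $(J,L)$ and $M\in\{J,L\}$. Since $B\subseteq M$, we have $A\subseteq S_M\setminus I_M$. Let $i\in K\setminus M$.

Suppose that the split is free. Then $O_i\cap A\subseteq S_J\cap S_L\subseteq I_J$. If $M=J$, the set $I_J$ is disjoint from $A$. If $M=L$, it is contained in $I_i$, and so disjoint from $O_i$. In both cases $O_i\cap A=\emptyset$, so $\mathcal X_{O_i}$ is a singleton. There is then just one assessment on template $i$, and every coherent set induces it. The required properties pass to $K$.

Suppose that the split has pivot $p$. Then $S_i\cap A\subseteq S_p$. Also $I_p\cap A\subseteq I_i$: if $M=J$, the left-hand side is empty, and if $M=L$, then $I_p=I_J\subseteq I_i$. Since the spaces outside $A$ are singletons, it follows that
$$\mathcal L_{S_i|I_i}\subseteq\mathcal L_{S_p|I_p}.$$
So all witnesses for $\{p\}$ induce the same assessment on template $i$, and we adopt that assessment.

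Given a subset of $K$, replace its members outside $M$, if any, by $p$. The resulting subset of $M$ is no larger, and each of its witnesses is a witness for the original subset. Hence the subsets of $K$ with fewer than $|B|$ elements are compatible. So is the other part of the split, and with it each of its cells.

On reaching $R$ we have a family with the required properties. The set $B$ incurs sure loss by Lemma 9(a).

*Larger spaces.* Denote the spaces just used by $\mathcal Y_v$, and choose surjections $\rho_v:\mathcal X_v\to\mathcal Y_v$ from the prescribed finite spaces. Write $\rho$ for any product of these maps. For a gamble $f$, let $\bar f(y)$ be the average of $f$ over $\rho^{-1}(y)$.

Replace every coherent set $\mathcal D$, whether local or joint, by $\{f:\bar f\in\mathcal D\}$. The new set is coherent, because averaging is linear and preserves $\mathcal L^+$. As the sets $\rho^{-1}(y)$ are products, for $f\in\mathcal L_{O_j}$ the average of $\mathbb I_af$ is a positive multiple of $\mathbb I_{\rho(a)}\bar f$. So witnesses are turned into witnesses.

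If $g$ belongs to the old assessment $j$ at $a'$, then $g\circ\rho$ belongs to the new one at every $a\in\rho^{-1}(a')$. Moreover,
$$(\mathbb I_{a'}g)\circ\rho=\sum_{a\in\rho^{-1}(a')}\mathbb I_a\,(g\circ\rho).$$
This sum is finite, so the sure loss persists. □

**Proof of Theorem 5.** Theorem 4(b) gives (a)⇒(d), and (d)⇒(c) is immediate.

(b)⇒(a). Take a $k$-wise compatible family. The group $G_1$ is compatible. Suppose that $L:=G_1\cup\dots\cup G_{t-1}$ is compatible.

If $G_t$ satisfies R1, it is compatible and $(G_t,L)$ is a free split. If it satisfies R2, then $G_t\cup\{p\}$ has at most $k$ elements and is compatible. In that case, either $L=\{p\}$, or $(G_t\cup\{p\},L)$ is a split with pivot $p$. In every case $L\cup G_t$ is compatible, directly or by Proposition 2. By induction, so is $R$.

(c)⇒(b). Call an ordered partition of $K$ a *listing* if it meets the requirements of Definition 6. We prove the following by induction on the number of splits:

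> If $K$ has a decomposition with cells of size at most $k$, then $K$ has a listing. Moreover, for any $p\in K$ with $I_p=I_K$, there is a listing that starts with $\{p\}$.

If $K$ is itself a cell, the single group $K$ is a listing. So is $\{p\}$ followed by $K\setminus\{p\}$, by R2, with the second group omitted if it is empty.

Otherwise, let $(J,L)$ be the first split. Suppose that a prescribed $p$ lies outside $L$. Then $I_J=I_K\subseteq I_L$. If the split has a pivot $q$, we also have $I_L\subseteq I_q=I_K$, so $I_L=I_q$. Thus $(L,J)$ is a split of the same kind. We may therefore assume that the prescribed $p$, if any, lies in $L$, and then $I_p=I_L$. Take a listing of $L$, starting with $\{p\}$ if required.

- If the split is free, append a listing of $J$. The overlap of a group $G\subseteq J$ with its predecessors grows only by $S_G\cap S_L\subseteq I_J$. This set is contained in $I_G$, and in $S_{p'}$ for every $p'\in J$. So R1 and R2 are preserved.
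- If the split has pivot $q$, then $I_q=I_J$, so $J$ has a listing that starts with $\{q\}$. Append it without its first group. For each remaining group $G$ we have $S_G\cap S_L=S_G\cap S_q$, so its overlap with its predecessors is unchanged. The index $q$ still occurs in an earlier group.

This proves the equivalence. The remaining assertions follow from it, from Proposition 3, and from Theorem 4(b) applied to a largest cell. □

**Proof of Corollary 6.** The two steps delete a last group satisfying R1 or R2, respectively, with $k=2$. Apply Theorem 5. □

**Proof of Theorem 7.** Propositions 2 and 3(c) give (a)⇒(b).

Suppose that every component $K$ avoids partial loss, and replace its assessments by those induced by $\mathcal E_K$. The new family is compatible on each component, so it has a witness $\mathcal F$. This set includes the original assessments, so $R$ avoids partial loss. This proves (a)⇒(c) and the sufficiency in (i).

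It also gives $\mathcal E_K\subseteq\mathcal E_R\subseteq\mathcal F$. The first and last of these sets induce the same assessments on $K$, and (ii) follows.

For the converses, let $K$ be a component with $|K|\ge2$. Use Lemma 9 on $K$, and put $\mathcal D_j^a:=\mathcal L^+(\mathcal X_{O_j})$ for $j\notin K$. This family incurs sure loss. By Lemma 9(b), the assessments of any subset of $R$ that does not contain $K$ are included in some $\mathcal D_\prec$. This proves the minimality in (i), and shows that (c) fails if $\mathcal P$ divides $K$.

In the latter case, replace the assessments on each member of $\mathcal P$ by those induced by its set $\mathcal D_\prec$. Every member becomes compatible. The assessments have only grown, so the sure loss remains, and (b) fails too. □

**Proof of Corollary 8.** Suppose that every component lies within a member of $\mathcal P$. For each member, choose a coherent set that yields its lower previsions by Eq. (1), and take the assessments that this set induces on that member. By Theorem 7, all these assessments have a common witness. Eq. (1) depends only on the induced assessment, so the witness yields all the given lower previsions.

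Suppose instead that $\mathcal P$ divides a component $K$. On each member of $\mathcal P$, take the linear conditional previsions given by the set $\mathcal D_\prec$ used at the end of the previous proof. They are Williams-coherent on that member.

By Lemma 9(a), $\underline P_j(g_j|a)\ge\delta>0$ for all $j\in K$ and all $a$. A coherent set yielding all these previsions would thus contain every $\mathbb I_ag_j$. It would then contain their sum, which is at most $-1/2$. This is impossible. □
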